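\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\title{On the Number of Actuators Needed for the\\ Local Controllability of Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider systems with quadratic drift and constant control vector fields that satisfy the Kalman-type rank condition of Mouyebe and Bloch, a necessary condition for accessibility. We ask how many further constant actuators, placed in arbitrary directions, are needed for small-time local controllability from an equilibrium. If $k$ directions are unactuated, $3\sqrt{2k}$ always suffice, and the order $\sqrt k$ is optimal under the rank condition. For homogeneous quadratic drift, where the rank condition is equivalent to accessibility, the worst case obeys a fourth root law: it lies between $(1-o(1))(2k)^{1/4}$ and $(2+o(1))(2k)^{1/4}$. For the cyclic class that contains the Sprott system, the Lorenz system and the rigid body, eight extra actuators suffice in every dimension, and a Hautus-type multiplicity determines the least total number of actuators to within eight.
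\end{abstract}

\section{Introduction}

For a linear control system, linear algebra answers two questions at once. The Kalman rank condition tells whether the given actuators suffice. The Hautus test \cite{Hautus} tells how many are needed, namely the largest geometric multiplicity of an eigenvalue of the drift. For nonlinear systems, rank conditions detect accessibility \cite{SJ,Krener}, but small-time local controllability (STLC) is a much finer property. Its theory runs from Sussmann's general theorem \cite{Sussmann} to the recent work of Beauchard and Marbach \cite{BM18,BM26} and Gherdaoui \cite{Gherdaoui}; see \cite{Marbach} for a survey.

With constant control fields and a homogeneous drift of odd degree, the rank condition does imply controllability, as shown by Brunovsk\'y \cite{Brunovsky} and by Jurdjevic and Kupka \cite{JK}. This is the setting of the work on the minimal number of inputs for hypergraph dynamics \cite{CSBR,PMC}. In degree two the implication fails, because squares push the state in one direction only. Melody, Ba\c{s}ar and Bullo \cite{MBB} showed that one input never suffices for a homogeneous quadratic drift in dimension greater than one. They, Aguilar \cite{Aguilar}, and Krastanov and Nikolova \cite{KN} gave sufficient conditions for several inputs. Global controllability has been studied by Sarychev \cite{Sarychev} for the multidimensional rigid body, and by Beauchard and Pozzoli \cite{BP} under hypotheses on the quadratic brackets. Mouyebe and Bloch \cite{MB} introduced a Kalman-type rank condition for nonhomogeneous quadratic drifts. They observed that it does not imply STLC, and proved that it does under additional assumptions when exactly one direction is unactuated. They asked how to dispense with those assumptions and how to treat higher ranks of underactuation.

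These results either test a given set of actuators or concern a particular drift. Here we measure, in actuators, the distance from the rank condition to STLC for all quadratic drifts and every rank of underactuation $k$. The trivial bound is $k$, and we know of no earlier general bound that is sublinear in $k$. The linear test gives nothing better when the drift is homogeneous, and for polynomial drifts of unrestricted degree the trivial bound is attained.

First, we show that under the rank condition $3\sqrt{2k}$ extra actuators suffice, and that the order $\sqrt k$ cannot be improved under that hypothesis (Theorem \ref{thm:sqrt}). Next comes our central result: for accessible systems with homogeneous quadratic drift, the worst case is $(2k)^{1/4}$, asymptotically up to a factor of two (Theorem \ref{thm:fourth}). Finally, when each variable enters a bounded number of components of the quadratic part, a bounded number of extra actuators suffices (Theorem \ref{thm:sparse}). For the class studied in \cite{MB}, eight are enough. Throughout, an actuator may be any constant vector field and need not be a coordinate direction.

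\subsection{Setup and Notation}

Let $L$ be a linear operator on $\R^n$ and let $\Phi\colon\R^n\to\R^n$ be a homogeneous quadratic map. To a subspace $S\subseteq\R^n$, the span of the actuators, we associate the system
\begin{equation}\label{eq:sys}
\Sigma(S):\qquad \dot x=Lx+\Phi(x)+u,\qquad u(t)\in S,\qquad x(0)=0 .
\end{equation}
It is \emph{accessible} if its reachable set has nonempty interior. It is \emph{STLC} if, for all $T,\gamma>0$, the states reached at time $T$ with $\|u\|_\infty\le\gamma$ form a neighborhood of $0$. As the system can wait at the origin, it is enough to reach them in time at most $T$. Our negative results hold for every bound $\gamma$, however large.

Polarizing $\Phi$ gives a commutative and generally nonassociative product on $\R^n$:
\[
xy=\tfrac12\big(\Phi(x+y)-\Phi(x)-\Phi(y)\big),\qquad x^2=\Phi(x).
\]
We write $M_g$ for the operator $x\mapsto gx$, and $VW$ for the span of the products of elements of two subspaces $V$ and $W$.

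Let $S_0=\Span\{f_1,\dots,f_{n-k}\}$ be the span of the given actuators. Its codimension $k\ge1$ is the \emph{rank of underactuation}. As in \cite{MB}, put $S_{j+1}=S_j+\Span\{L\omega,\Phi(\omega)\mid\omega\in S_j\}$. Then $S_k$ is the smallest subspace that contains $S_0$ and is invariant under $L$ and $\Phi$. The \emph{rank condition} is
\begin{equation}\tag{R}
S_k=\R^n .
\end{equation}
Trajectories of $\Sigma(S_0)$ stay in $S_k$, so (R) is necessary for accessibility. When $L=0$ it is also sufficient. Indeed, $[[\Phi,a],b]=2ab$ for constant fields $a,b$, so under (R) the strong accessibility algebra contains every constant field.

The \emph{actuator deficit} of $\Sigma(S_0)$ is the least value of $\dim S-\dim S_0$ over the subspaces $S\supseteq S_0$ for which $\Sigma(S)$ is STLC. Let $\nu(k)$ be the largest deficit among systems of any dimension that satisfy (R) and have rank of underactuation at most $k$. Let $\nu_h(k)$ be the same maximum over systems with $L=0$. Thus $\nu_h(k)\le\nu(k)\le k$.

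We use $\mathbf e_i$ for the canonical basis vectors and $J$ for the shift on $\R^N$, given by $J\mathbf e_i=\mathbf e_{i+1}$ and $J\mathbf e_N=0$.

\subsection{Notable Examples}

\paragraph{The cyclic class.} The class $\mathcal C$ of \cite{MB} consists of the drifts with arbitrary $L$ and
\begin{equation}\label{eq:C}
\Phi_j(x)=a_jx_{j+1}^2+b_jx_{j+2}^2+c_jx_{j+1}x_{j+2}\qquad(\text{indices modulo }n).
\end{equation}
For $n=3$ it contains the Sprott system, the Lorenz system and the rigid body.

\paragraph{A first integral.} The system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_1x_2$ belongs to $\mathcal C$ and satisfies (R), yet it conserves $x_3-x_2^2/2$. So (R) does not imply accessibility when $L\ne0$, contrary to the sufficiency assertion of \cite[Theorem 2.8]{MB}. We do not use that assertion. Our upper bounds assume only (R), and therefore apply in particular to accessible systems.

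\paragraph{Drift of high degree.} The system $\dot x=u$, $\dot y_j=x^{2j}$, $1\le j\le k$, is accessible. If fewer than $k$ constant actuators are added, some nonzero linear form $\sum c_jy_j$ vanishes on all of them. Its derivative $\sum c_jx^{2j}$ has one sign near the origin, so STLC fails. A sublinear bound therefore requires a restriction on the degree.

\section{Two Sufficient Conditions for Small-Time Local Controllability}

Both conditions in this section reduce STLC to linear algebra. The first is an application of Coron's return method \cite[Chapter 6]{Coron}, with reference trajectories that move along straight lines.

\begin{proposition}\label{prop:lines}
Let $r\ge1$ and suppose that $S$ contains $g_a$, $Lg_a$ and $\Phi(g_a)$ for $1\le a\le r$. If no proper subspace containing $S$ is invariant under $L,M_{g_1},\dots,M_{g_r}$, then $\Sigma(S)$ is STLC.
\end{proposition}

\begin{proof}
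Fix $T,\gamma>0$ and $\psi\in C_c^\infty(0,1)$ with $\int\psi=\frac12$. For $\tau>0$ and $\beta\in\R$, the \emph{elementary loop}
\[
\bar x(t)=\frac\beta\tau\,\psi(t/\tau)\,g_a,\qquad 0\le t\le\tau,
\]
is a trajectory, since $\dot{\bar x}-L\bar x-\Phi(\bar x)\in S$. The linearized system along it is $\dot\xi=(L+2M_{\bar x})\xi+v$, $v\in S$. Its transition matrix $\Theta_a(\tau,\beta)$ is the time-one map of $\xi'=(\tau L+2\beta\psi(s)M_{g_a})\xi$. This matrix and its inverse are analytic in $(\tau,\beta)\in\R^2$, and
\begin{equation}\label{eq:theta}
\Theta_a(\tau,0)=e^{\tau L},\qquad \Theta_a(0,\beta)=e^{\beta M_{g_a}} .
\end{equation}

Call a finite concatenation of elementary loops admissible if it lasts less than $T$ and its control has norm less than $\gamma$. The subspace reached at the final time by the linearization along such a loop contains $S$, as one sees by using controls concentrated near the final time. Choose an admissible loop for which this subspace $W$ has maximal dimension.

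Append $l$ elementary loops with any prescribed indices $a_1,\dots,a_l$, and let $\Theta$ be the product of their transition matrices. The result is admissible for a nonempty open set of the $2l$ parameters. Its reachable subspace contains $\Theta W+S$, so maximality gives $\Theta^{-1}S\subseteq W$. By analyticity this inclusion holds for all parameter values. Using \eqref{eq:theta} and differentiating, we find that every word in $L$ and the $M_{g_a}$ maps $S$ into $W$. Hence $W=\R^n$.

The endpoint map is thus a submersion at the control of the chosen loop, where its value is $0$. The inverse function theorem concludes the proof.
\end{proof}

For the second condition, let $L=0$ and assume that $S$ generates the algebra $\R^n$. Let $F_d$ be the span of all products of at most $d$ elements of $S$, with $F_0=0$. Since $F_iF_j\subseteq F_{i+j}$, the space
\[
B=\bigoplus_{d\ge1}B_d,\qquad B_d=F_d/F_{d-1},
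\]
is a graded commutative algebra of dimension $n$, and $B_d=\sum_{i+j=d}B_iB_j$ for $d\ge2$.

\begin{definition}
A degree $D\ge1$ is \emph{obstructed} if there is a nonzero linear form $\lambda$ on $B_{2D}$ such that
\begin{equation}\label{eq:obs}
\lambda(B_iB_j)=0\quad(i+j=2D,\ i\ne j),\qquad \lambda(b^2)\ge0\quad(b\in B_D).
\end{equation}
\end{definition}

For such a $\lambda$, the quadratic form $b\mapsto\lambda(b^2)$ on $B_D$ is positive semidefinite and nonzero. Let
\[
h_D=\sum_i\Phi(b_i)\in F_{2D},\qquad\text{where }(b_i)\text{ is any basis of }F_D .
\]
The class $\bar h_D\in B_{2D}$ then satisfies $\lambda(\bar h_D)>0$ for every such $\lambda$.

The next proposition says that each obstructed degree costs at most one actuator. Its proof combines the Lie saturate of Jurdjevic and Kupka \cite{JK}, in the form used for fluid models in \cite{Romito,AS}, with nilpotent approximation \cite{Sussmann,Hermes}. In degree one, neutralizing a sum of squares is the mechanism of \cite{Sussmann,MBB}.

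\begin{proposition}\label{prop:graded}
Let $L=0$, let $S$ generate $\R^n$, and put $S^+=S+\Span\{h_D\mid D\text{ obstructed}\}$. Then $\Sigma(S^+)$ is STLC.
\end{proposition}

\begin{proof}
Let $H\subseteq B$ be spanned by $B_1$ and the classes $\bar h_D$ with $D$ obstructed. Consider on $B$ the system
\begin{equation}\label{eq:graded}
\dot\xi=\xi^2+v,\qquad v(t)\in H .
\end{equation}
It is triangular, so its solutions exist for all time.

\emph{Step 1: every translation can be approximated.} Let $\mathcal G$ be the closure, for locally uniform convergence, of the set of flow maps of \eqref{eq:graded} with piecewise constant controls. It is closed under composition. Let $K$ be the set of $w\in B$ such that the translation by $sw$ lies in $\mathcal G$ for all $s\ge0$. This is a closed convex cone, and short large controls show that $H\subseteq K$.

If $\pm w\in K$, then $w^2\in K$. To see this, translate by $cw$, follow the drift for time $s/c^2$, and translate back. The result is the time-$s$ flow of $c^{-2}(\xi+cw)^2$, which tends to the translation by $sw^2$ as $c\to\infty$.

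We show that $B_d\subseteq K$ by induction on $d$, the case $d=1$ being clear. Let $a\in B_i$ and $b\in B_j$ with $i<j$ and $i+j=d$. Then $\pm(ca+b/c)\in K$, and $-a^2\in K$ because $2i<d$. Hence
\[
2ab+b^2/c^2=(ca+b/c)^2-c^2a^2\in K .
\]
Letting $c\to\infty$ gives $B_iB_j\subseteq K$, which settles the case of odd $d$. If $d=2D$, then $K$ also contains the squares of elements of $B_D$. If $K\cap B_d\ne B_d$, some nonzero linear form $\lambda$ is nonnegative on this cone, and it satisfies \eqref{eq:obs}. Then $D$ is obstructed, so $-\bar h_D\in K$. This contradicts $\lambda(\bar h_D)>0$. Therefore $K=B$.

\emph{Step 2: a family of controls.} The Lie algebra generated by the fields $\xi^2+v$, $v\in H$, contains every constant field. By Krener's theorem \cite{Krener} (see the proof of \cite[Theorem 8.1]{ASa}), there are $n$ constant controls such that the endpoint obtained by applying them in turn from $0$ has rank $n$, as a function of the $n$ durations, at some positive durations. By varying the durations continuously we thus reach $\xi_*+\eta$, for some point $\xi_*$ and all $\eta$ in a ball $|\eta|\le\alpha$. By Step 1 we can append one fixed control that brings each of these points within $\alpha/4$ of $\eta$. Call the resulting controls $v_\eta$. They are uniformly bounded, and their durations are at most some $T_0$.

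\emph{Step 3: return to the original system.} Choose complements $V_d$ of $F_{d-1}$ in $F_d$, with $h_D\in V_{2D}$ for each obstructed $D$. This identifies $B$ with $\R^n$ and $H$ with $S^+$. Let $\delta_\eps$ act as $\eps^d$ on $V_d$. It preserves $S^+$, and $\delta_\eps^{-1}\Phi(\delta_\eps\xi)$ converges coefficientwise to the drift of \eqref{eq:graded} as $\eps\to0$.

For small $\eps$, the endpoint $E(\eta)$ of $\dot\xi=\delta_\eps^{-1}\Phi(\delta_\eps\xi)+v_\eta$, $\xi(0)=0$, is therefore continuous in $\eta$ and satisfies $|E(\eta)-\eta|\le\alpha/2$. Brouwer's theorem, applied to $\eta\mapsto\eta-E(\eta)+\zeta$, shows that $E$ attains every $\zeta$ with $|\zeta|\le\alpha/2$. Given $T,\gamma>0$, put $c=T_0/T$. Then $x(t)=c\,\delta_\eps\xi(ct)$ is a trajectory of $\Sigma(S^+)$ of duration at most $T$. Its control $c^2\delta_\eps v_\eta(ct)$ has norm at most $\gamma$ when $\eps$ is small, and the endpoints $c\,\delta_\eps E(\eta)$ cover a neighborhood of $0$.
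\end{proof}

\section{Arbitrary Quadratic Drift: The Square Root Law}

To apply Proposition \ref{prop:lines} we need a few multiplication operators that generate as much as the whole product does. The following lemma provides them. Its maximal rank argument is familiar from the theory of locally linearly dependent operators \cite{BS}.

\begin{lemma}\label{lem:bilinear}
Let $\beta\colon V\times V\to U$ be a symmetric bilinear map of finite-dimensional real spaces whose values span $U$. If $\dim U<\binom{r+2}2$, there are $g_1,\dots,g_r\in V$ with $\sum_a\beta(g_a,V)=U$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$ we have $U=0$. For $r\ge1$, choose $g$ so that the rank $l$ of $\beta(g,\cdot)$ is maximal. If $l\ge r+1$, then $U/\beta(g,V)$ has dimension less than $\binom{r+1}2$. In this case take $g_r=g$ and apply the induction hypothesis to the quotient.

If $l\le r$, choose $g_1,\dots,g_l$ such that the vectors $\beta(g,g_a)$ are independent. For $g'$ near $g$, the vectors $\beta(g',g_a)$ remain independent, so they span $\beta(g',V)$. By symmetry, $\beta(g',V)\subseteq\sum_a\beta(g_a,V)$. This inclusion extends to all $g'$ by linearity.
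\end{proof}

For the lower bound we use a linear system followed by quadratic integrators, a type of cascade studied by Brockett \cite{Brockett}.

\begin{proposition}\label{prop:lowsqrt}
Let $y\in\R^N$, let $Y$ be a symmetric $N\times N$ matrix, and consider the drift
\[
\dot y=Jy,\qquad \dot Y=yy^T .
\]
The single actuator $(\mathbf e_1,0)$ satisfies \textup{(R)}. However, $\Sigma(S)$ is not accessible for any $S$ with $\dim S<N-\sqrt{2N}$.
\end{proposition}

\begin{proof}
The linear part generates all $y$-directions, and their products span the $Y$-directions. This gives (R).

Let $p=\dim S<N-\sqrt{2N}$. The symmetric matrices $Q$ that annihilate the $y$-components of $S$ form a space of dimension at least $\binom{N-p+1}2>N>p$. Hence there is such a $Q\ne0$ for which, in addition, the linear form $Y\mapsto\tr((QJ+J^TQ)Y)$ vanishes on the $Y$-components of $S$. The nonzero polynomial
\[
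\tr\big((QJ+J^TQ)Y\big)-y^TQy
\]
is then constant along every trajectory of $\Sigma(S)$.
\end{proof}

\begin{theorem}\label{thm:sqrt}
Every system \eqref{eq:sys} that satisfies \textup{(R)} with rank of underactuation $k$ becomes STLC after at most $3\sqrt{2k}$ suitable actuators are added. Moreover,
\[
\sqrt{2k}-O(k^{1/4})\le\nu(k)\le3\sqrt{2k}.
\]
\end{theorem}

\begin{proof}
Put $G_0=0$, $G_1=S_0$ and $G_d=G_{d-1}+LG_{d-1}+\sum_{i+j=d,\ i,j\ge1}G_iG_j$. By (R), $G_d=\R^n$ for large $d$. Choose complements $V_d$ of $G_{d-1}$ in $G_d$, and let $\delta_\eps$ act as $\eps^d$ on $V_d$. The limits
\[
L^0=\lim_{\eps\to0}\eps\,\delta_\eps^{-1}L\delta_\eps,\qquad
x*y=\lim_{\eps\to0}\delta_\eps^{-1}\big((\delta_\eps x)(\delta_\eps y)\big)
\]
exist, and $V_d=L^0V_{d-1}+\sum_{i+j=d}V_i*V_j$ for $d\ge2$. So the values of $*$ span the quotient $U=\R^n/(S_0+L^0\R^n)$, whose dimension is at most $k$.

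For $r=\lfloor\sqrt{2k}\rfloor$ we have $\binom{r+2}2>k$. Lemma \ref{lem:bilinear} gives vectors $g_1,\dots,g_r$ with
\[
\R^n=S_0+L^0\R^n+\sum_{a}g_a*\R^n .
\]
The operators $L^0$ and $g_a*{}$ strictly raise the degree, so all sufficiently long words in them vanish. Substituting the last identity into itself, we find that the images of $S_0$ under finitely many words in these operators span $\R^n$. By continuity the same holds for the operators $\eps\delta_\eps^{-1}L\delta_\eps$ and $\delta_\eps^{-1}M_{\delta_\eps g_a}\delta_\eps$ when $\eps>0$ is small.

Put $g_a'=\delta_\eps g_a$. Since $\delta_\eps S_0=S_0$, no proper subspace containing $S_0$ is invariant under $L$ and the $M_{g_a'}$. After adding the $3r$ vectors $g_a'$, $Lg_a'$ and $\Phi(g_a')$, the system is STLC by Proposition \ref{prop:lines}.

For the lower bound, apply Proposition \ref{prop:lowsqrt} with the largest $N$ such that $N(N+3)/2\le k$, and note that $N=\sqrt{2k}+O(1)$.
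\end{proof}

\section{Homogeneous Drift: The Fourth Root Law}

In this section $L=0$. The upper bound comes from a trade-off. We add $r$ generic actuators and show that, roughly speaking, an obstruction in degree $D$ then forces $k\ge r^2D^2/2$. Each remaining obstructed degree costs one more actuator, and the total $r+D$ is smallest when both terms are near $(2k)^{1/4}$.

\subsection{Generic Actuators}

Assume (R), and let $r\ge1$. We work in the free commutative nonassociative algebra on the letters $f_1,\dots,f_{n-k}$ and the \emph{variables} $z_1,\dots,z_r$. Its monomials are rooted binary trees with labeled leaves, and the degree of a monomial is its number of leaves. If $R$ is a specified subtree of $P$, we write $P=\Gamma[R]$, and $\Gamma[R']$ is the result of replacing that subtree by $R'$.

For $g=(g_1,\dots,g_r)\in(\R^n)^r$, let $P(g)\in\R^n$ be the value of $P$ at $z_a=g_a$. We call $g$ \emph{generic} if every finite family of monomials has at $g$ the largest rank that it attains on $(\R^n)^r$. This excludes countably many proper algebraic sets, so almost every $g$ is generic. Fix such a $g$, put $S=S_0+\Span\{g_1,\dots,g_r\}$, and form $F_d$ and $B$ from this $S$.

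We use two weights on monomials. The first is the degree. The second is
\[
\wt P=(\deg P,\ \deg_{z_r}P,\ \dots,\ \deg_{z_1}P),
\]
ordered lexicographically. Both are additive, and only finitely many monomials lie below a given weight. For either weight, a linear combination $\pi$ of monomials of the same weight is \emph{reducible} if $\pi(g)$ lies in the span of the values at $g$ of monomials of smaller weight. Let $\partial_{a,R}$ be the derivation that sends $z_a$ to the monomial $R$ and all other letters to zero.

The next lemma is an analogue of the Borel invariance of generic initial ideals, due to Galligo and to Bayer and Stillman; see \cite[Section 15.9]{Eisenbud}.

\begin{lemma}\label{lem:deriv}
Fix either weight, and suppose that $R$ has larger weight than $z_a$. If $\pi$ is reducible, then so is $\partial_{a,R}\pi$.
\end{lemma}

\begin{proof}
Let $\omega$ be the weight of $\pi$. Choose monomials $P_i$ whose values at $g$ form a basis of the span of the values in weight at most $\omega$, in such a way that those of weight less than $\omega$ give a basis of the span in weight less than $\omega$. By genericity, $\pi(g')=\sum_ic_i(g')P_i(g')$ for $g'$ near $g$, with smooth coefficients $c_i$. Reducibility means that $c_i(g)=0$ whenever $P_i$ has weight $\omega$. Differentiating with respect to $g_a$ in the direction $R(g)$ gives
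\[
(\partial_{a,R}\pi)(g)=\sum_i\dot c_i\,P_i(g)+\sum_ic_i(g)\,(\partial_{a,R}P_i)(g).
\]
The derivation raises all weights by the same positive amount. Hence both sums involve only weights smaller than that of $\partial_{a,R}\pi$.
\end{proof}

\begin{lemma}\label{lem:degree}
$F_{k+1}=\R^n$.
\end{lemma}

\begin{proof}
Let $\Delta_l(x)$ be the span at $x$ of the brackets $ad_{X_j}\cdots ad_{X_1}f_i$ with $j\le l$ and $X_1,\dots,X_j\in\{\Phi,f_1,\dots,f_{n-k}\}$. Restrict to the dense open set on which $\Delta_0,\dots,\Delta_{k+1}$ all have maximal dimension. Since $\dim\Delta_0=n-k$, we have $\Delta_l=\Delta_{l+1}$ there for some $l\le k$. The sections of $\Delta_l$ are then stable under bracketing with $\Phi$ and the $f_i$. So $\Delta_l$ contains the strong accessibility distribution, which is $\R^n$ by (R).

By induction on $j$, each of the brackets above is a linear combination of monomials of degree at most $j+1$ in $x$ and the $f_i$. Thus the monomials of degree at most $k+1$ in $z_1$ and the $f_i$ attain rank $n$, and by genericity they do so at $g$.
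\end{proof}

A monomial is \emph{standard} if it is not reducible for the weight $\wt$. By induction on the weight, the standard monomials of degree $d$ span $B_d$. By Lemma \ref{lem:degree}, every standard monomial has degree at most $k+1$. The following lemma shows that a standard monomial leaves most variables unused.

\begin{lemma}\label{lem:few}
Let $t\ge2$ be an integer with $2^t>k$, and let $r\ge4t^2+2t$. Then every standard monomial contains fewer than $4t^2+t$ distinct variables.
\end{lemma}

\begin{proof}
A standard monomial $P$ has the following properties.
\begin{enumerate}
\item[(a)] Every subtree of $P$ is standard. This follows from the additivity of $\wt$.
\item[(b)] If $P=\Gamma[R]$ with $\deg R\ge2$, and $z_c$ is absent from $P$, then $\Gamma[z_c]$ is standard. This follows from Lemma \ref{lem:deriv}, because $\partial_{c,R}\Gamma[z_c]=P$.
\item[(c)] If $a<b$, $z_a$ is absent from $P$ and $z_b$ occurs $j\ge1$ times, then renaming $z_b$ as $z_a$ gives a standard monomial $P'$. This also follows from Lemma \ref{lem:deriv}, because $\partial_{a,z_b}^{\,j}P'=j!\,P$.
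\item[(d)] There cannot be $t$ absent variables whose indices are all smaller than those of $t$ distinct present variables. Otherwise, pair them off and apply (c) to each subset of the pairs. This gives $2^t>k$ standard monomials of degree at least two with distinct weights. Their values would be independent modulo $S_0$, which has codimension $k$.
\end{enumerate}

For $0\le i\le t$, call a monomial \emph{$i$-rich} if it contains at least $t$ distinct variables of index greater than $4ti$. We claim that a standard $i$-rich monomial has degree at least $2^i+1$. For $i=0$ this holds because $t\ge2$.

Let $i\ge1$, and let $P$ be standard and $i$-rich. By (a) we may assume that neither factor of $P$ is $i$-rich. Then $P$ contains at most $2t-2$ variables of index greater than $4ti$. There are at least $2t$ such variables, so one of them, $z_c$, is absent.

By (d), $P$ contains at least $3t$ of the $4t$ variables with index in $(4t(i-1),4ti]$. Mark $3t$ leaves carrying distinct variables of this kind. Let $R$ be a minimal subtree with at least $t$ marks, and write $P=\Gamma[R]$. Then $R$ has at most $2t-2$ marks, so at least $t$ marks lie outside it. Both $R$ and $\Gamma[z_c]$ are therefore $(i-1)$-rich, and they are standard by (a) and (b). By induction,
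\[
\deg P=\deg R+\deg\Gamma[z_c]-1\ge2(2^{i-1}+1)-1=2^i+1 .
\]
This proves the claim. Since $2^t+1>k+1$, no standard monomial is $t$-rich, and the lemma follows.
\end{proof}

We now use the spare variables to produce many independent elements of $B$ from a single obstruction. Fix
\begin{equation}\label{eq:param}
\kappa=(2k)^{1/4},\qquad t=\lfloor\log_2k\rfloor+2,\qquad m=\lceil\kappa\rceil+23,\qquad r=m+4t^2+2t .
\end{equation}
These choices give
\begin{equation}\label{eq:binom}
\binom m2\ge\frac{\kappa^2}2,\qquad \binom m4\ge\frac{\kappa^4}{24}=\frac k{12},\qquad
\binom m6=\binom m4\frac{(m-4)(m-5)}{30}>k .
\end{equation}

\begin{proposition}\label{prop:count}
With $r$ as in \eqref{eq:param} and $g$ generic, every obstructed degree satisfies $D\le\kappa+13$.
\end{proposition}

\begin{proof}
We may assume $D\ge2$. Let $\lambda\ne0$ satisfy \eqref{eq:obs}. The form $b\mapsto\lambda(b^2)$ is positive semidefinite and nonzero, so $\lambda(P^2)>0$ for some standard monomial $P$ of degree $D$. By Lemma \ref{lem:few} we can fix $m$ variables absent from $P$. Call them \emph{spare}.

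Apply Lemma \ref{lem:deriv} with the degree as weight. It says that, when $\deg R\ge2$, the derivation $\partial_{a,R}$ sends each linear relation in $B$ among monomials of the same degree to another such relation. We use this twice, together with the bound $\sum_{d\ge2}\dim B_d\le k$.

\emph{First count.} Let $R_1,\dots,R_j$ be $j\ge2$ disjoint subtrees of $P^2$, each of degree at least two. For spare indices $a_1<\dots<a_j$, replace each $R_i$ by $z_{a_i}$. This gives $\binom mj$ monomials of a common degree, which is at least two. The operator $\partial_{a_1,R_1}\cdots\partial_{a_j,R_j}$ sends the monomial with these indices to $P^2$, which is nonzero in $B$. It sends all the others to zero, since each of them lacks one of the $z_{a_i}$ and no $R_i$ contains a spare variable. So these $\binom mj$ monomials are independent in $B$.

\emph{Second count.} Let $R_1,\dots,R_\sigma$ be subtrees of $P$ with distinct degrees, all at least two, and write $P=\Gamma_i[R_i]$. We claim that the monomials
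\[
\Gamma_i[z_a]\,\Gamma_j[z_b],\qquad a<b\text{ spare},\quad 1\le i,j\le\sigma,
\]
are independent in $B$. Take a relation among those of a given degree, and let $(a,b,i,j)$ index one of its terms. The operator $\partial_{a,R_i}\partial_{b,R_j}$ kills all terms with a different pair of spare variables. It sends the term $(a,b,i',j')$ to $\Gamma_{i'}[R_i]\,\Gamma_{j'}[R_j]\in B_{2D}$, whose factors have degrees
\[
D+\deg R_i-\deg R_{i'}\qquad\text{and}\qquad D+\deg R_j-\deg R_{j'} .
\]
By \eqref{eq:obs}, $\lambda$ kills this product unless $(i',j')=(i,j)$, in which case the product is $P^2$. So the coefficient of the term $(a,b,i,j)$ vanishes, which proves the claim. Hence $\sigma^2\binom m2\le k=\kappa^4/2$, and \eqref{eq:binom} gives
\begin{equation}\label{eq:sigma}
\sigma\le\kappa .
\end{equation}

\emph{The shape of $P$.} Call a subtree of degree two a \emph{cherry}. Distinct cherries are disjoint. If $P$ had three cherries, then $P^2$ would have six, and the first count would contradict \eqref{eq:binom}. If $P$ has one cherry, it has subtrees of all degrees $2,\dots,D$, and \eqref{eq:sigma} gives $D\le\kappa+1$.

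Suppose that $P$ has exactly two cherries. Their paths to the root meet at a vertex whose two branches have degrees $2\le d_1\le d_2$, and every other internal vertex has a leaf as a child. So $P$ has subtrees of degrees $2,\dots,d_2$ and $d_1+d_2,\dots,D$. There are $D-d_1$ such degrees, whence $D-d_1\le\kappa$.

For each $e\in\{2,\dots,d_1\}$, apply the first count to four subtrees of $P^2$: the subtree of degree $e$ in the branch of degree $d_1$ of the first factor, and the three cherries outside that branch. Different values of $e$ give monomials of different degrees. Hence $(d_1-1)\binom m4\le k$, so $d_1\le13$ and $D\le\kappa+13$.
\end{proof}

\subsection{A Matching Lower Bound}

The next system has many quadratic obstructions of different orders of magnitude, of the kind analyzed in \cite{BM18}. A small set of actuators cannot remove them all, wherever it is placed.

\begin{proposition}\label{prop:lowfourth}
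Let $x\in\R$ and $y\in\R^N$, let $Y$ be a symmetric $N\times N$ matrix, and consider the homogeneous quadratic drift
\[
\dot x=0,\qquad \dot y=x\,(Jy+x\mathbf e_1),\qquad \dot Y=yy^T .
\]
The single actuator $\partial/\partial x$ makes the system accessible. If $p=\dim S\ge1$ and $p(p+1)<N$, then $\Sigma(S)$ is not STLC.
\end{proposition}

\begin{proof}
Write $f=\partial/\partial x$. Then $f^2=\mathbf e_1$ and $2f\mathbf e_i=\mathbf e_{i+1}$ for $i<N$, and the products $\mathbf e_i\mathbf e_j$ span the $Y$-directions. So (R) holds, and the system is accessible.

Let $G\subseteq\R^N$ be spanned by $\mathbf e_1$ and the $y$-components of $S$. Since $p\dim G\le p(p+1)<N$, there is a row vector $\eta\ne0$ with $\eta J^jG=0$ for $0\le j<p$. In particular the first $p$ entries of $\eta$ vanish, so $\eta J^p\ne0$. As $J$ is nilpotent, the vectors $\eta,\eta J,\dots,\eta J^p$ are independent. Choose $(c_0,\dots,c_p)\ne0$ such that the linear form
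\[
\Lambda(Y)=\sum_{j=0}^pc_j\,(\eta J^j)\,Y\,(\eta J^j)^T
\]
vanishes on the $Y$-components of $S$. Then $\Lambda\neq0$. Normalize so that the last nonzero coefficient is $c_l=1$.

Along a trajectory of $\Sigma(S)$ with $\|u\|_\infty\le\gamma$, put $w_j=\eta J^jy$. For $j<p$ we have $\dot w_j=xw_{j+1}$ and $w_j(0)=0$. Since $|x|\le\gamma T$ on $[0,T]$, it follows that
\[
\|w_j\|_{L^2(0,T)}\le\gamma T^2\,\|w_{j+1}\|_{L^2(0,T)} .
\]
Therefore
\[
\Lambda(Y(T))=\sum_{j\le l}c_j\|w_j\|_{L^2}^2\ge\Big(1-\sum_{j<l}|c_j|(\gamma T^2)^{2(l-j)}\Big)\|w_l\|_{L^2}^2\ge0
\]
for all sufficiently small $T$. The reachable set in small time thus lies in a half-space bounded by a hyperplane through the origin.
\end{proof}

Combining these results gives the central theorem of the paper.

\begin{theorem}\label{thm:fourth}
Let $L=0$, and let $\Sigma(S_0)$ be accessible with rank of underactuation $k$. Then it becomes STLC after at most $2(2k)^{1/4}+4t^2+2t+37$ suitable actuators are added, where $t=\lfloor\log_2k\rfloor+2$. Moreover,
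\[
(2k)^{1/4}-O(1)\le\nu_h(k)\le2\,(2k)^{1/4}+O(\log^2k).
\]
The lower bound is attained by accessible single-input systems.
\end{theorem}

\begin{proof}
Add $r$ generic actuators, with $r$ as in \eqref{eq:param}. By Proposition \ref{prop:count}, at most $\kappa+13$ degrees are obstructed. By Proposition \ref{prop:graded}, one further actuator for each of them gives STLC. The total is at most $r+\kappa+13\le2\kappa+4t^2+2t+37$.

The single-input system of Proposition \ref{prop:lowfourth} has rank of underactuation $N(N+3)/2$. It can be made STLC with $p$ actuators in total only if $p(p+1)\ge N$, so its deficit is at least $\sqrt N-\frac32$. Take the largest $N$ with $N(N+3)/2\le k$.
\end{proof}

\begin{remark}
The construction uses only linear algebra. One draws $g_1,\dots,g_r$ at random, computes bases of the spaces $F_D$ for $D\le\kappa+13$, and adds all the vectors $h_D$. The resulting system is almost surely STLC, and there is no need to decide which degrees are obstructed. We have not optimized the lower order terms, and the bound improves on Theorem \ref{thm:sqrt} only for large $k$.
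\end{remark}

\section{Applications: Sparse Drifts and the Sprott--Lorenz Class}

In the systems of Propositions \ref{prop:lowsqrt} and \ref{prop:lowfourth}, some variables enter many equations. We now show that the deficit stays bounded when this does not happen. Let $q\ge1$. We call $\Phi$ \emph{$q$-sparse} if each coordinate $x_i$ occurs in at most $q$ components of $\Phi$. This implies that each $M_{\mathbf e_i}$ has rank at most $q$. No restriction is placed on $L$.

For $s\in\C$, define
\[
\mathcal H_s=\{\lambda\in(\C^n)^*\mid \lambda L=s\lambda,\ \lambda\circ\Phi=0\},\qquad \mu=\max_s\dim\mathcal H_s .
\]
When $\Phi=0$, the number $\mu$ is the multiplicity in the Hautus test.

Let $\mathbb K$ be the countable field generated by the coefficients of $L$ and $\Phi$. Choose $g_1,\dots,g_q\in\R^n$ whose $qn$ coordinates are algebraically independent over $\mathbb K$. Let $V_g$ be $\C^n$, regarded as a module over the free associative algebra $\C\langle X_0,\dots,X_q\rangle$, with $X_0$ acting as $L$ and $X_a$ as $M_{g_a}$. The idea of the next lemma, that a mode of high multiplicity cannot move with the parameters, is akin to the notion of a fixed mode in structured linear systems \cite{CM}.

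\begin{lemma}\label{lem:fixed}
Let $\Phi$ be $q$-sparse, and let $E$ be a finite-dimensional simple module such that $\dim\Hom(V_g,E)>q\dim E$. Then $\dim E=1$ and $\Hom(V_g,E)\subseteq\mathcal H_s$ for some $s$.
\end{lemma}

\begin{proof}
Fix a coordinate $g_{a,i}$, and let $g'$ be obtained from $g$ by setting it to zero. The equation $\phi M_{\mathbf e_i}=0$ imposes at most $q\dim E$ linear conditions on $\phi\in\Hom(V_g,E)$, so it has a nonzero solution. This $\phi$ is also a homomorphism from $V_{g'}$ to $E$, and it is onto because $E$ is simple.

Let $\theta$ be an eigenvalue on $E$ of a word $w$ in $X_0,\dots,X_q$. It is also an eigenvalue of $w$ on $V_{g'}$. Hence it is algebraic over the field generated by $\mathbb K$ and the coordinates other than $g_{a,i}$. This holds for every pair $(a,i)$. By the exchange property of algebraic dependence, $\theta$ is algebraic over $\mathbb K$.

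The polynomial $\tilde g\mapsto\det(\theta I-w|_{V_{\tilde g}})$ thus has coefficients algebraic over $\mathbb K$. It vanishes at $g$, so it vanishes identically. If $w$ contains some $X_a$ with $a\ge1$, evaluation at $\tilde g=0$ gives $\theta=0$. Consequently $X_aw'$ has trace zero on $E$ for every word $w'$. By Burnside's theorem the words span $\mathrm{End}(E)$, so $X_a$ acts as zero on $E$ for all $a\geq1$. Thus $E$ is simple under $X_0$ alone. It is therefore one-dimensional, with $X_0$ acting as a scalar $s$.

Each $\lambda\in\Hom(V_g,E)$ now satisfies $\lambda L=s\lambda$ and $\lambda M_{\mathbf e_i}g_a=\lambda M_{g_a}\mathbf e_i=0$. Since $M_{\mathbf e_i}$ has rank at most $q$, algebraic independence ensures that the $q$ vectors $M_{\mathbf e_i}g_a$ span its range. Hence $\lambda M_{\mathbf e_i}=0$ for all $i$, which gives $\lambda\circ\Phi=0$.
\end{proof}

\begin{theorem}\label{thm:sparse}
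Let $\Phi$ be $q$-sparse and let $L$ be arbitrary.
\begin{enumerate}
\item If no nonzero element of any $\mathcal H_s$ vanishes on $S_0$, then the actuator deficit of $\Sigma(S_0)$ is at most $4q$. This holds in particular under \textup{(R)}.
\item The least dimension $p_*$ of a subspace $S$ for which $\Sigma(S)$ is STLC satisfies
\[
\mu\le p_*\le\max(\mu,q)+3q .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $0\ne\lambda\in\mathcal H_s$ vanishes on $S$, then $\ker\lambda\cap\R^n$ is a proper subspace that contains $S$ and is invariant under $L$ and $\Phi$. This proves the last sentence of (1) and the inequality $p_*\ge\mu$.

Let $p\ge q$, and let $E$ be a simple quotient of $V_g$. If $\phi_1,\dots,\phi_l$ is a basis of $\Hom(V_g,E)$, then $(\phi_1,\dots,\phi_l)\colon V_g\to E^l$ is onto by Schur's lemma. Hence every linear map $\Hom(V_g,E)\to E^p$ has the form $\phi\mapsto(\phi v_1,\dots,\phi v_p)$ for some $v_1,\dots,v_p\in\C^n$. If $l\le p\dim E$, this map is injective for a nonempty Zariski open set of tuples. Up to isomorphism there are finitely many simple quotients. So we can choose real vectors $v_1,\dots,v_p$ for which the map is injective for every $E$ with $l\le p\dim E$.

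For (1), take $p=q$ and let $W$ be the submodule generated by $S_0$ and the $v_i$. For (2), take $p=\max(\mu,q)$ and let $W$ be generated by the $v_i$ alone. Suppose that $W\ne V_g$. Then a nonzero homomorphism $\phi$ to some simple module $E$ vanishes on $W$. By the choice of the $v_i$, we have $\dim\Hom(V_g,E)>p\dim E$. Lemma \ref{lem:fixed} gives $\Hom(V_g,E)\subseteq\mathcal H_s$. In case (1), $\phi$ contradicts the hypothesis. In case (2), we obtain $\dim\mathcal H_s>\mu$, which is impossible.

Therefore $W=V_g$. Use as actuators the $v_i$ and the $3q$ vectors $g_a,Lg_a,\Phi(g_a)$, together with $S_0$ in case (1), and apply Proposition \ref{prop:lines}.
\end{proof}

The quadratic maps \eqref{eq:C} are $2$-sparse, so the theorem has the following consequence.

\begin{corollary}
A system in the class $\mathcal C$ that satisfies \textup{(R)} becomes STLC after at most eight suitable actuators are added, whatever its dimension and rank of underactuation. For every drift in $\mathcal C$, one has $\mu\le p_*\le\max(\mu,2)+6$.
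\end{corollary}

\begin{example}
The Sprott nonlinearity $\Phi_j=x_{j+1}^2$ on $\R^n$ is $1$-sparse. Its components are linearly independent, so $\mu=0$. Four actuators therefore suffice for every $n$ and every linear part. The Lorenz-96 nonlinearity $\Phi_j=(x_{j+1}-x_{j-2})x_{j-1}$, with $n\ge4$, is $3$-sparse and also has independent components. Twelve actuators suffice for it, again for every linear part.
\end{example}

\section{Conclusions}

We have measured the distance from the rank condition to small-time local controllability by the number of constant actuators that must be added. In the worst case this number has order $\sqrt k$ for general quadratic drifts and order $k^{1/4}$ for homogeneous ones. It is bounded for drifts of bounded sparsity, and is at most eight for the class containing the Sprott system, the Lorenz system and the rigid body.

Two questions remain open. The first is the leading constant in Theorem \ref{thm:fourth}, where our bounds differ by a factor of two. The second arises because the systems that attain the order $\sqrt k$ satisfy (R) without being accessible. If accessibility is assumed and $L$ is arbitrary, our results place the worst case between the orders $k^{1/4}$ and $k^{1/2}$, and we have not determined the exponent.

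\begin{thebibliography}{99}\small

\bibitem{ASa} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{AS} A. A. Agrachev and A. V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech., 7 (2005), pp. 108--152.

\bibitem{Aguilar} C. O. Aguilar, \emph{Local controllability of control-affine systems with quadratic drift and constant control-input vector fields}, in Proc. 51st IEEE Conference on Decision and Control, 2012.

\bibitem{BM18} K. Beauchard and F. Marbach, \emph{Quadratic obstructions to small-time local controllability for scalar-input systems}, J. Differential Equations, 264 (2018), pp. 3704--3774.

\bibitem{BM26} K. Beauchard and F. Marbach, \emph{Factor-parity Hall sets and controllability}, arXiv:2609.04056, 2026.

\bibitem{BP} K. Beauchard and E. Pozzoli, \emph{Small-time controllability of affine systems and quadratic Lie brackets}, arXiv:2611.02293, 2026.

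\bibitem{BS} M. Bre\v{s}ar and P. \v{S}emrl, \emph{On locally linearly dependent operators and derivations}, Trans. Amer. Math. Soc., 351 (1999), pp. 1257--1275.

\bibitem{Brockett} R. W. Brockett, \emph{Controllability with quadratic drift}, Math. Control Relat. Fields, 3 (2013), pp. 433--446.

\bibitem{Brunovsky} P. Brunovsk\'y, \emph{Local controllability of odd systems}, Banach Center Publ., 1 (1976), pp. 39--45.

\bibitem{CSBR} C. Chen, A. Surana, A. M. Bloch, and I. Rajapakse, \emph{Controllability of hypergraphs}, IEEE Trans. Netw. Sci. Eng., 8 (2021), pp. 1646--1657.

\bibitem{CM} J.-P. Corfmat and A. S. Morse, \emph{Structurally controllable and structurally canonical systems}, IEEE Trans. Automat. Control, 21 (1976), pp. 129--131.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{Eisenbud} D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

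\bibitem{Gherdaoui} T. Gherdaoui, \emph{Quadratic obstructions to small-time local controllability for multi-input systems}, arXiv:2412.17384, 2024.

\bibitem{Hautus} M. L. J. Hautus, \emph{Controllability and observability conditions of linear autonomous systems}, Indag. Math., 31 (1969), pp. 443--448.

\bibitem{Hermes} H. Hermes, \emph{Nilpotent and high-order approximations of vector field systems}, SIAM Rev., 33 (1991), pp. 238--264.

\bibitem{JK} V. Jurdjevic and I. Kupka, \emph{Polynomial control systems}, Math. Ann., 272 (1985), pp. 361--368.

\bibitem{KN} M. I. Krastanov and M. N. Nikolova, \emph{On the small-time local controllability}, Systems Control Lett., 177 (2023).

\bibitem{Krener} A. J. Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control, 12 (1974), pp. 43--52.

\bibitem{Marbach} F. Marbach, \emph{Small-time local controllability of nonlinear ODEs}, habilitation thesis, Universit\'e PSL, 2026, arXiv:2612.49070.

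\bibitem{MBB} J. Melody, T. Ba\c{s}ar, and F. Bullo, \emph{On nonlinear controllability of homogeneous systems linear in control}, IEEE Trans. Automat. Control, 48 (2003), pp. 139--143.

\bibitem{MB} M. R. Mouyebe and A. M. Bloch, \emph{On the local controllability of a class of quadratic systems}, arXiv:2410.04770, 2024.

\bibitem{PMC} J. Pickard, X. Mao, and C. Chen, \emph{Structural controllability of large-scale hypergraphs}, arXiv:2603.19955, 2026.

\bibitem{Romito} M. Romito, \emph{Ergodicity of the finite dimensional approximation of the 3D Navier--Stokes equations forced by a degenerate noise}, J. Stat. Phys., 114 (2004), pp. 155--177.

\bibitem{Sarychev} A. V. Sarychev, \emph{Global controllability of multidimensional rigid body by few torques}, arXiv:0912.2900, 2009.

\bibitem{Sussmann} H. J. Sussmann, \emph{A general theorem on local controllability}, SIAM J. Control Optim., 25 (1987), pp. 158--194.

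\bibitem{SJ} H. J. Sussmann and V. Jurdjevic, \emph{Controllability of nonlinear systems}, J. Differential Equations, 12 (1972), pp. 95--116.

\end{thebibliography}
\end{document}
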